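\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\vb}[1]{\mathrm{VB}_{#1}}
\newcommand{\svb}[1]{\mathrm{SVB}_{#1}}
\newcommand{\sgc}[1]{\mathrm{SC}_{#1}}
\newcommand{\ssgc}[1]{\mathrm{SSC}_{#1}}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title{On Variation Bounding Observability Operators\\
and the Discrete Rolle Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Grussler, Roth and Tong on strictly variation bounding
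observability operators is given a short, self-contained proof. For an
observable discrete-time system with one output, the theorem expresses
this property by the strict external positivity, up to a common sign, of
finitely many explicit systems. We pass from these sign conditions to the
variation bound by one induction with the discrete Rolle theorem, and back
by the intermediate value theorem. No result of total positivity theory is
needed. Using, in addition, the total positivity of the Gaussian kernel, we
show that a matrix of rank greater than $k$ is $(k-1)$-variation bounding
exactly when it is $k$-sign consistent. This removes a linear independence
assumption from the non-strict matrix theorem of the same authors.
\end{abstract}

\section{Introduction}
Consider a linear time-invariant system $(A,b,c)$,
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+bu(t),\\
y(t)&=cx(t),
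\end{aligned}
\end{equation}
with $A\in\R^{n\times n}$ and $b,c^\tp\in\R^n$. Its impulse response
$g(t)=cA^{t-1}b$, $t\ge1$, is the image of $b$ under the observability
operator $\Ob$. One can therefore bound the number of sign changes of $g$
if $\Ob$ sends nonzero vectors with fewer than $k$ sign changes to
sequences with fewer than $k$ sign changes. Such an operator is called
\emph{$(k-1)$-variation bounding} ($\vb{k-1}$). It is \emph{strictly} so
($\svb{k-1}$) if the bound holds whichever signs are assigned to the zeros
of the output.

Grussler, Roth and Tong \cite[Theorem~2]{GRT} proved that, for observable
$(A,c)$ and $1\le k\le n$, the operator $\Ob$ is $\svb{k-1}$ if and only if
the impulse responses of certain compound systems have one strict sign.
These responses list a small family of $k$-minors of $\Ob$, which we call
test minors. The known argument has two stages. First, a criterion of
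Pe\~na \cite{Pena}, itself based on the initial minor test of Gasca and
Pe\~na \cite{GP}, carries the sign from the test minors to all $k$-minors.
Second, the sign of all $k$-minors is converted into a variation bound by
extending a theorem of Gantmacher and Krein \cite{GK,Karlin}. The second
stage was carried out earlier for nonsingular square matrices in
\cite[Theorem~1]{BSZM}, and for all orders simultaneously in
\cite[Theorem~A]{CY}. The recent work \cite{GD} on Hankel matrices also
relies on the first stage in this form. We know of no published proof of
the theorem that avoids these stages.

This work replaces both of them by two elementary lemmas. The first takes
a matrix with $k$ columns, divides by a suitable column, and takes
differences from the $k$-th row onwards. This removes one column and at
most one sign change, and the test minors of the new matrix are test
minors of the normalized old one. The variation bound follows by
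induction, without any other minor being examined. The second lemma joins
any two $k$-minors by a path of determinants, none of which can vanish if
the matrix is $\svb{k-1}$. The results of Gantmacher--Krein and Pe\~na
just mentioned then become consequences of the proof.

The method of the first lemma goes back to P\'olya \cite{Polya} and, for
difference equations, to Hartman \cite{Hartman}. The second extends a
column interpolation from \cite{BSZM} to rows and columns together.

As a by-product, we obtain the non-strict characterization
\cite[Theorem~4]{GRT} for every matrix of rank greater than $k$, without
assuming that any $k$ columns are independent. The other non-strict
results of \cite{GRT}, which concern rank $k$ and sufficient certificates,
are not treated here.

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:main}
states the results. Section~\ref{sec:disc} compares the argument with
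earlier ones, Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:concl} concludes. The Appendix contains the proofs;
Appendices~\ref{app:rolle}--\ref{app:main} form the entire proof of the
main theorem.

\section{Preliminaries}\label{sec:prelim}
We mostly keep the notation of \cite{GRT}. Throughout, $k\ge1$ is an
integer.

\subsection{Notations}
Let $(i:j):=\{i,\dots,j\}$, which is empty for $i>j$, and let $\I_{N,k}$
be the family of $k$-element subsets of $(1:N)$ in lexicographic order.
We write $X_{\alpha,\beta}$ for the submatrix of $X$ with rows $\alpha$
and columns $\beta$, and $X_\alpha$ when all columns are kept. The matrix
$P_\beta$ consists of the columns $\beta$ of an identity matrix, so that
$X_{\alpha,\beta}=P_\alpha^\tp XP_\beta$.

The \emph{test sets} of size $k$ are
\begin{equation}\label{eq:test}
\alpha_k(r,t):=(1:k-r)\cup(k-r+t:k+t-1),\qquad r\in(1:k),\quad t\ge1.
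\end{equation}
Each is an initial interval followed by a second interval of length $r$.
Those contained in $(1:N)$, i.e., those with $t\le N-k+1$, form the family
$\T_{N,k}$. These are the index sets of \cite[Corollary~1]{GRT}.

\subsection{Variation bounding maps}
For a vector or sequence $y$, the number of sign changes after deleting
zeros is denoted by $S^-(y)$. The largest number that can be obtained by
assigning signs to the zeros is denoted by $S^+(y)$. We say that $y$
\emph{alternates} on $t_1<\dots<t_q$ if, for some
$\epsilon\in\{-1,1\}$,
\[
\epsilon(-1)^jy_{t_j}\ge0\qquad\text{for all }j\in(1:q).
\]
Thus $S^+(y)\ge k$ if and only if $y$ alternates on some $k+1$ indices.
Likewise, $S^-(y)\ge k$ if and only if it does so \emph{strictly}, i.e.,
with strict inequalities.

\begin{defn}
A linear map $X$ is $\vb{k-1}$ if $S^-(Xu)\le k-1$ for every $u\ne0$ with
$S^-(u)\le k-1$. It is $\svb{k-1}$ if $S^+(Xu)\le k-1$ for every such $u$.
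\end{defn}

\subsection{Compound matrices}
The \emph{$k$-th compound} of $X\in\R^{N\times m}$ is the matrix $X_{[k]}$
with entries $\det X_{\alpha,\beta}$, $\alpha\in\I_{N,k}$,
$\beta\in\I_{m,k}$. In this notation the Cauchy--Binet formula reads
$(XY)_{[k]}=X_{[k]}Y_{[k]}$.

\begin{defn}
$X$ is \emph{$k$-sign consistent} ($\sgc{k}$) if the entries of $X_{[k]}$
are all nonnegative or all nonpositive. It is \emph{strictly $k$-sign
consistent} ($\ssgc{k}$) if they are all positive or all negative.
\end{defn}

\subsection{Observability operators}
We identify $\Ob$ with the infinite matrix whose $t$-th row is $cA^{t-1}$,
$t\ge1$, and write $\Ob^N$ for its first $N$ rows. The pair $(A,c)$ is
\emph{observable} if $\Ob^n$ is invertible. The system \eqref{eq:sys} is
\emph{strictly externally positive (negative)} if $g(t)>0$ ($g(t)<0$) for
all $t\ge1$.

\section{Main Results}\label{sec:main}
We treat the strict case first and derive the non-strict case from it.

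\subsection{The $\svb{k-1}$ case}
The two lemmas on which everything rests are the following.

\begin{lem}\label{lem:rolle}
Let $Y\in\R^{N\times k}$, $k<N$. If the minors $\det Y_\alpha$,
$\alpha\in\T_{N,k}$, have the same strict sign, then $S^+(Yv)\le k-1$ for
all $v\ne0$.
\end{lem}

\begin{lem}\label{lem:path}
Let $X\in\R^{N\times m}$, $k\le m$ and $k<N$. If $X$ is $\svb{k-1}$, then
$X$ is $\ssgc{k}$.
\end{lem}

Together they give the matrix form of the theorem.

\begin{prop}\label{prop:matrix}
For $X\in\R^{N\times m}$, $k\le m$ and $k<N$, the following are equivalent:
\begin{enumerate}[i.]
\item $X$ is $\svb{k-1}$.
\item $X$ is $\ssgc{k}$.
\item The minors $\det X_{\alpha,\beta}$ with $\alpha\in\T_{N,k}$ and
$\beta\in\T_{m,k}$ have the same strict sign.
\end{enumerate}
\end{prop}

For $m=k$, the equivalence of i and ii is the Gantmacher--Krein theorem,
and that of ii and iii is Pe\~na's criterion. For general $m$, compare
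\cite[Proposition~9 and Corollary~1]{GRT}. Applying
Proposition~\ref{prop:matrix} to the matrices $\Ob^N$ yields the main
theorem.

\begin{thm}[{\cite[Theorem~2]{GRT}}]\label{thm:main}
Let $(A,c)$ be observable and $k\in(1:n)$. For $r\in(1:k)$ and
$\beta\in\I_{n,k}$, put $\tilde A_r:=A_{[r]}$,
$\tilde c_r:=(\Ob^r)_{[r]}$ and
\[
\tilde b_{k,r,\beta}:=
\begin{pmatrix}B_{[r]}&0\end{pmatrix}(\Ob^nP_\beta)_{[k]},
\qquad\text{where }
B:=A^{k-r}(\Ob^n)^{-1}\begin{pmatrix}0\\I_{n-k+r}\end{pmatrix}
\]
and the zero block pads $B_{[r]}$ to $\binom nk$ columns. Then
\begin{equation}\label{eq:real}
\det\Ob^N_{\alpha_k(r,t),\beta}
=\tilde c_r\tilde A_r^{t-1}\tilde b_{k,r,\beta}
\qquad\text{for all }N\ge k,\ t\in(1:N-k+1).
\end{equation}
Moreover, $\Ob$ is $\svb{k-1}$ if and only if the systems
$(\tilde A_r,\tilde b_{k,r,\beta},\tilde c_r)$ with $r\in(1:k)$ and
$\beta\in\T_{n,k}$ are all strictly externally positive or all strictly
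externally negative.
\end{thm}

The statement in \cite{GRT} prints $\svb{k}$. The sentence introducing it
and its proof show that $\svb{k-1}$ is meant; see also
Subsection~\ref{subsec:index}.

If $k=n$, the only column set is $\beta=(1:n)$, and
$\tilde b_{n,r,\beta}=\det(\Ob^n)B_{[r]}$. After division by
$\det\Ob^n$, each sequence \eqref{eq:real} starts with the value $1$. This
fixes the common sign and proves the following.

\begin{cor}[{\cite[Theorem~1]{GRT}}]\label{cor:full}
For observable $(A,c)$, the operator $\Ob$ is $\svb{n-1}$ if and only if
the $n$ systems $(\tilde A_r,\tilde b_r,\tilde c_r)$ with
\[
\tilde b_r:=\left(A^{n-r}(\Ob^n)^{-1}
\begin{pmatrix}0\\I_r\end{pmatrix}\right)_{[r]},\qquad r\in(1:n),
\]
are strictly externally positive.
\end{cor}

\subsection{The $\vb{k-1}$ case}
The next statement is proved in \cite[Theorem~4]{GRT} under the additional
assumption that any $k$ columns of $X$ are linearly independent.

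\begin{thm}\label{thm:weak}
Let $X\in\R^{N\times m}$ and $k<\rk X$. Then $X$ is $\vb{k-1}$ if and only
if $X$ is $\sgc{k}$.
\end{thm}

The rank condition cannot be weakened to $k\le\rk X$: the $2\times2$
matrix with both rows equal to $(1,-1)$ is $\vb{0}$ but not $\sgc{1}$.

\section{Discussion}\label{sec:disc}
We now specify what the proof saves and what it borrows.
\begin{enumerate}[I.]
\item Apart from the calculation \eqref{eq:real} and a grouping of
columns, the proof of Theorem~\ref{thm:main} in \cite{GRT} depends on
\begin{enumerate}[(a)]
\item the Gantmacher--Krein theorem \cite[Proposition~2]{GRT};
\item a comparison of different column sets by Cramer's rule
\cite[proof of Proposition~9]{GRT};
\item a signed bijection between the maximal minors of one matrix and the
minors of all orders of another \cite[Lemma~3]{GRT};
\item the initial minor test \cite[Proposition~10]{GRT}, proved there by
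three nested inductions from the Desnanot--Jacobi identity and two
Fekete-type criteria \cite[Propositions~5 and~6]{GRT}.
\end{enumerate}
Lemmas~\ref{lem:rolle} and~\ref{lem:path} replace all four items. The only
determinant calculations in their proofs are a normalization and
subtractions of adjacent rows. One could instead replace (c) and (d) by an
induction on three-term Pl\"ucker relations, as is customary for positive
Grassmannians (cf.\ \cite{Scott}). That route would still need (a) and
(b), whereas our induction ends with the variation bound itself.

\item Dividing by a positive solution and applying Rolle's theorem is
P\'olya's method \cite{Polya}. Hartman's discrete version \cite{Hartman}
gives determinantal criteria for disconjugacy, which are close relatives
of Corollary~\ref{cor:full}. Subtracting adjacent rows is also the basic
step of Neville elimination \cite{GP}, and normalizing the top block is
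the first step in \cite{Pena}. The observation made here is that the
family \eqref{eq:test} reproduces itself if the first $k-1$ rows are left
undifferenced, so that no other minors are needed.

Positive combinations of neighbouring columns are used in
\cite[proof of Theorem~1]{BSZM}, where the rows are handled by (a).
Interpolating rows as well removes that dependence. The grouping of
columns in Appendix~\ref{app:matrix} is classical and appears in
\cite{BSZM,CY,GRT}. The derivation of \eqref{eq:real} is a condensed form
of the one in \cite{GRT}.

\item Gaussian smoothing, including its two-sided form, is a standard
device \cite{GK,Karlin,CY}. In Theorem~\ref{thm:weak}, smoothing the input
moves it to the interior of $\{u:S^-(u)\le k-1\}$. A $\vb{k-1}$ matrix of
rank greater than $k$ has no kernel vector there. This fact takes the
place of both the independence assumption and the chain of overlapping
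column sets in \cite[proof of Theorem~4]{GRT}.
\end{enumerate}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Example 1: the reduction in Lemma~\ref{lem:rolle}}
Let
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\1&-3&3\end{pmatrix},\qquad
c=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
Two steps of the induction in Appendix~\ref{app:rolle} give
\[
\Ob^5=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\1&-3&3\\3&-8&6\end{pmatrix}
\longrightarrow
\begin{pmatrix}1&0\\0&1\\-1/3&1\\-1/6&1/3\end{pmatrix}
\longrightarrow
\begin{pmatrix}1\\1/3\\1/6\end{pmatrix}.
\]
The last matrix is $\svb{0}$, so the middle one is $\svb{1}$ and $\Ob^5$
is $\svb{2}$.

The free responses of this system are the polynomials of degree at most
two. Hence $\Ob$ is the Vandermonde matrix with rows $(1,t,t^2)$ times an
invertible matrix, and is $\ssgc{3}$. Since $A$ has the triple eigenvalue
$1$, the example also shows that $\ssgc{k}$ does not force the $k$
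dominant eigenvalues to be simple, contrary to that part of
\cite[Corollary~2]{GRT}. We do not use that corollary.

\subsection{Example 2: the index and the sign in Theorem~\ref{thm:main}}
\label{subsec:index}
For $k=1$, the sequences \eqref{eq:real} are the columns of $\Ob$. They
are positive for the observable pair
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
c=\begin{pmatrix}1&2\end{pmatrix},
\]
while $\Ob(1,-1)^\tp=(-1,1,-1,\dots)^\tp$. Thus $\svb{k-1}$ cannot be
replaced by $\svb{k}$.

For $A=\operatorname{diag}(1,2)$ and $c=(1,-1)$, one column is positive
and the other is negative, and $\Ob(3,2)^\tp=(1,-1,-5,\dots)^\tp$. Thus
the sign must be common to all the systems.

\section{Conclusion}\label{sec:concl}
For observable systems, the external positivity test for strict variation
bounding follows from the discrete Rolle theorem, the intermediate value
theorem and the Cauchy--Binet formula. The same argument proves the matrix
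criteria on which the test was previously based. After smoothing, it also
characterizes all $\vb{k-1}$ matrices of rank greater than $k$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:rolle}}\label{app:rolle}
We use induction on $k$. For $k=1$ every singleton is a test set, so the
entries of $Y$ have one strict sign and the claim holds.

Let $k\ge2$. Neither the hypothesis nor the conclusion changes if $Y$ is
multiplied on the right by an invertible matrix, or if its rows are scaled
by positive numbers. Since $(1:k)$ is a test set, we may assume that
$Y_{(1:k)}=I_k$. All test minors are then positive. The last column $f$ of
$Y$ satisfies $f_i=0$ for $i<k$ and
$f_i=\det Y_{(1:k-1)\cup\{i\}}>0$ for $i\ge k$. Scale the rows so that
$f_i=1$ for $i\ge k$, and define $\Delta:\R^N\to\R^{N-1}$ by
\[
(\Delta y)_i:=
\begin{cases}
y_i,& i<k,\\
y_i-y_{i+1},& i\ge k.
\end{cases}
\]
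As $\Delta f=0$, we have $\Delta Y=\begin{pmatrix}Z&0\end{pmatrix}$ with
$Z\in\R^{(N-1)\times(k-1)}$.

\emph{$Z$ satisfies the hypothesis.} Let
$\gamma=\alpha_{k-1}(r,t)\in\T_{N-1,k-1}$. Extending its second interval
by one index gives $\alpha=\alpha_k(r+1,t)\in\T_{N,k}$. Each $i\in\gamma$
with $i\ge k$ lies in that interval, so $i+1\in\alpha$. For these $i$, in
increasing order, subtract the row of $Y_\alpha$ labelled $i+1$ from the
row labelled $i$. This yields
\[
0<\det Y_\alpha
=\det\begin{pmatrix}Z_\gamma&0\\ \ast&1\end{pmatrix}
=\det Z_\gamma .
\]

\emph{Rolle's argument.} Suppose that $y=Yv$ alternates on
$t_1<\dots<t_{k+1}$. We must show that $v=0$. Replacing $v$ by $-v$ if
necessary, assume that $(-1)^jy_{t_j}\ge0$ for all $j$. For each
$j\in(1:k)$ there is an index $s_j$ with
\[
t_j\le s_j<t_{j+1}\qquad\text{and}\qquad(-1)^j(\Delta y)_{s_j}\ge0 .
\]
Indeed, if $t_j<k$, take $s_j=t_j$. Otherwise, take the index of a
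nonnegative term in
\[
\sum_{s=t_j}^{t_{j+1}-1}(-1)^j(\Delta y)_s
=(-1)^j\bigl(y_{t_j}-y_{t_{j+1}}\bigr)\ge0 .
\]
Thus $\Delta y=Zv_{(1:k-1)}$ alternates on $k$ indices, and
$v_{(1:k-1)}=0$ by induction. Hence $y=v_kf$. Since $t_k\ge k$, we get
$y_{t_k}=y_{t_{k+1}}=v_k$, and alternation forces $v_k=0$. \qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
Call $\alpha,\alpha'\in\I_{N,k}$ \emph{neighbours} if $\alpha'$ arises from
$\alpha$ by replacing one index $i$ with $i+1\notin\alpha$. The matrices
$P_\alpha$ and $P_{\alpha'}$ then differ in just one column. Let
$\mathcal P_N\subset\R^{N\times k}$ consist of all $P_\alpha$ and the line
segments joining neighbours, and define $\mathcal P_m$ likewise. Both sets
are connected, because every index set can be brought to $(1:k)$ by
lowering one index at a time. The continuous function
\[
(V,U)\longmapsto\det(V^\tp XU),\qquad
(V,U)\in\mathcal P_N\times\mathcal P_m,
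\]
has all $k$-minors of $X$ among its values. It therefore suffices to show
that it never vanishes.

Suppose that $V^\tp XUv=0$ with $v\ne0$. The vector $u:=Uv$ is obtained
from $v\in\R^k$ by inserting zeros and splitting at most one entry $v_j$
into consecutive entries $(1-\tau)v_j$ and $\tau v_j$, $\tau\in[0,1]$.
Hence $u\ne0$ and $S^-(u)\le k-1$.

Since $N>k$, every point of $\mathcal P_N$ lies on a segment. Write
$V=(1-\theta)P_\alpha+\theta P_{\alpha'}$ with $\theta\in[0,1]$ and
$\alpha,\alpha',i$ as above. For $y:=Xu$, the equation $V^\tp y=0$ says
that $y$ vanishes on $\alpha\cap\alpha'$ and that
$(1-\theta)y_i+\theta y_{i+1}=0$. In particular, $y_iy_{i+1}\le0$. So $y$
alternates on the $k+1$ indices of $\alpha\cup\alpha'$, which contradicts
$\svb{k-1}$. \qed

\section{Proof of Proposition~\ref{prop:matrix}}\label{app:matrix}
Lemma~\ref{lem:path} is the implication i~$\Rightarrow$~ii, and
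ii~$\Rightarrow$~iii is trivial. Assume iii, with common sign $\epsilon$.
Then
\begin{equation}\label{eq:allcols}
\epsilon\det X_{\alpha,\beta}>0
\qquad\text{for all }\alpha\in\T_{N,k},\ \beta\in\I_{m,k}.
\end{equation}
For $m=k$ this is the assumption. For $m>k$ it holds because the
$m\times k$ matrix $(X_\alpha)^\tp$ is $\svb{k-1}$ by
Lemma~\ref{lem:rolle}, and hence $\ssgc{k}$ by Lemma~\ref{lem:path}.

Let $u\ne0$ with $S^-(u)\le k-1$. Split $(1:m)$ into $k$ successive
nonempty intervals, on none of which $u$ takes both signs. Let the $j$-th
column of $U\in\R^{m\times k}$ vanish outside the $j$-th interval. On that
interval, give it the entries $|u_i|$, or ones if these are all zero. Then
$u=Uv$ for some $v\ne0$. If $\beta$ takes one index from each interval,
then $U_\beta$ is diagonal and nonnegative; otherwise it has a zero column.
So $\det U_\beta\ge0$ for all $\beta\in\I_{m,k}$, with strict inequality
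for at least one. By Cauchy--Binet and \eqref{eq:allcols},
\[
\epsilon\det(XU)_\alpha
=\sum_{\beta\in\I_{m,k}}\epsilon\det X_{\alpha,\beta}\,\det U_\beta>0
\qquad\text{for all }\alpha\in\T_{N,k}.
\]
Lemma~\ref{lem:rolle}, applied to $XU$, gives
$S^+(Xu)=S^+(XUv)\le k-1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $p:=k-r$. The rows $\alpha_k(r,t)$ of $\Ob$ form the two blocks
$\Ob^p=\begin{pmatrix}I_p&0\end{pmatrix}\Ob^n$ and $\Ob^rA^{t-1}A^p$, the
first being absent if $p=0$. By the definition of $B$,
\[
\Ob^N_{\alpha_k(r,t),\beta}=M\,\Ob^nP_\beta,\qquad
M=\begin{pmatrix}I_p&0\\ \ast&\Ob^rA^{t-1}B\end{pmatrix}\in\R^{k\times n}.
\]
A $k\times k$ submatrix of $M$ has a zero row unless its columns include
$(1:p)$. The column sets that include $(1:p)$ come first in lexicographic
order. Their minors are, in order, the entries of
$(\Ob^rA^{t-1}B)_{[r]}=\tilde c_r\tilde A_r^{t-1}B_{[r]}$. Thus
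$M_{[k]}=\tilde c_r\tilde A_r^{t-1}\begin{pmatrix}B_{[r]}&0\end{pmatrix}$,
and Cauchy--Binet gives \eqref{eq:real}.

An alternation on $k+1$ indices occurs within finitely many rows. Hence
$\Ob$ is $\svb{k-1}$ if and only if $\Ob^N$ is $\svb{k-1}$ for every $N>k$.
By Proposition~\ref{prop:matrix}, this holds if and only if all minors
$\det\Ob_{\alpha_k(r,t),\beta}$ with $r\in(1:k)$, $t\ge1$ and
$\beta\in\T_{n,k}$ have the same strict sign. By \eqref{eq:real}, these
minors are the values of the impulse responses in the theorem. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
We use one classical fact \cite[Chapter~II]{GK}: for $\sigma>0$, all
minors of $G_q:=(e^{-\sigma(i-j)^2})_{i,j=1}^q$ are positive. Since
$k<\min\{N,m\}$, Proposition~\ref{prop:matrix} shows that $G_N$ and $G_m$
are $\svb{k-1}$. Put $X_\sigma:=G_NXG_m$, so that $X_\sigma\to X$ as
$\sigma\to\infty$.

$\Longleftarrow$: The matrix $X_{[k]}$ is nonzero and has one weak sign.
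By Cauchy--Binet, $X_\sigma$ is $\ssgc{k}$, and hence $\svb{k-1}$. If
$Xu$ alternates strictly on $k+1$ indices, then so does $X_\sigma u$ for
large $\sigma$, which forces $S^-(u)\ge k$. Thus $X$ is $\vb{k-1}$.

$\Longrightarrow$: Let $u\ne0$ with $S^-(u)\le k-1$, and put $w:=G_mu$.
Then $w\ne0$ and $S^+(w)\le k-1$. We claim that $Xw\ne0$. Since $X$ has
$k+1$ independent rows, there is a $z$ with $S^-(Xz)\ge k$. For small
$\delta>0$, the vector $w+\delta z$ has the sign of $w$ wherever $w$ is
nonzero, so
\[
S^-(w+\delta z)\le S^+(w)\le k-1 .
\]
If $Xw$ were zero, then $X(w+\delta z)=\delta Xz$ would contradict
$\vb{k-1}$. This proves the claim.

Now $Xw\ne0$ and $S^-(Xw)\le k-1$, so
$S^+(X_\sigma u)=S^+(G_NXw)\le k-1$. Thus $X_\sigma$ is $\svb{k-1}$. By
Lemma~\ref{lem:path}, the product of any two $k$-minors of $X_\sigma$ is
positive. Letting $\sigma\to\infty$ shows that $X$ is $\sgc{k}$. \qed

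\begin{thebibliography}{99}

\bibitem{BSZM}
T.~Ben-Avraham, G.~Sharon, Y.~Zarai, and M.~Margaliot.
Dynamical systems with a cyclic sign variation diminishing property.
arXiv:1807.02779, 2018.

\bibitem{CY}
P.~N. Choudhury and S.~Yadav.
Sign regular matrices and variation diminution: single-vector tests and
characterizations, following Schoenberg, Gantmacher--Krein, and Motzkin.
arXiv:2307.11822, 2023.

\bibitem{GK}
F.~R. Gantmacher and M.~G. Krein.
\emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical
Systems}. Revised edition, AMS Chelsea, 2002.

\bibitem{GP}
M.~Gasca and J.~M. Pe\~na.
Total positivity and Neville elimination.
\emph{Linear Algebra Appl.}, 165:25--44, 1992.

\bibitem{GD}
C.~Grussler and T.~Damm.
Efficient $k$-sign consistency verification of Hankel matrices via Schur
polynomials. arXiv:2602.08122, 2026.

\bibitem{GRT}
C.~Grussler, C.~Roth, and K.~Tong.
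On system operators with variation bounding properties.
arXiv:2409.20275, 2024. Numbering refers to the version of February 2026.

\bibitem{Hartman}
P.~Hartman.
Difference equations: disconjugacy, principal solutions, Green's
functions, complete monotonicity.
\emph{Trans. Amer. Math. Soc.}, 246:1--30, 1978.

\bibitem{Karlin}
S.~Karlin.
\emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem{Pena}
J.~M. Pe\~na.
Matrices with sign consistency of a given order.
\emph{SIAM J. Matrix Anal. Appl.}, 16:1100--1106, 1995.

\bibitem{Polya}
G.~P\'olya.
On the mean-value theorem corresponding to a given linear homogeneous
differential equation.
\emph{Trans. Amer. Math. Soc.}, 24:312--324, 1922.

\bibitem{Scott}
J.~S. Scott.
Grassmannians and cluster algebras.
\emph{Proc. London Math. Soc.}, 92:345--380, 2006.

\end{thebibliography}

\end{document}
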